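\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rng}{range}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of an Unknown Mahalanobis Geometry for Deterministic Methods in Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive step sizes let Bregman methods run without the Lipschitz constant, but the user must still supply the geometry. We determine the cost of not knowing a Mahalanobis geometry. The cost operator is assumed monotone on the whole space and Lipschitz in the norm of a matrix $Q$. For every bound on the spectrum of $Q$, we find the dimension-free evaluation complexity of deterministic methods for the restricted gap, up to logarithmic factors, both when $Q$ is given and when it is not. Hiding $Q$ can square the complexity, and can do no worse. With $d$ sufficiently stiff directions and normalized Lipschitz constant $\kappa\ge1$ in the others, the complexity rises from $d+\kappa$ to $d\kappa$. With eigenvalues $i^{-\alpha}$, there is no polynomial loss for $\alpha\le1$, while for $\alpha>1$ the optimal rate exponent falls from $\alpha+1$ to $\alpha+2/(\alpha+1)$.
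\end{abstract}

\section{Introduction}
Let $\HH=\mathbb R^n$, let $A:\HH\to\HH$ be monotone, and let $g:\HH\to(-\infty,+\infty]$ be convex. The mixed variational inequality problem (MVIP) asks for $w^*\in\HH$ with
\begin{equation}\label{mvip}
\ip{A(w^*)}{w-w^*}+g(w)-g(w^*)\ge0\quad\forall w\in\HH .
\end{equation}
It contains composite convex minimization and convex-concave games. If $A$ is $L$-Lipschitz, then $O(LR^2/\varepsilon)$ evaluations of $A$ give accuracy $\varepsilon$ on a ball of radius $R$ \cite{Nem}.

Since $L$ is seldom available, much work has gone into step sizes that do without it. Malitsky's golden ratio algorithm \cite{Mal} estimates $L$ from consecutive iterates, and Hoai \cite{Hoai} gave a rule whose steps eventually increase. A second way to fit a method to a problem is to change the distance, as Tam and Uteda \cite{TU} did for the golden ratio algorithm. Kumar and Vetrivel \cite{KV} combined the two. With step size $t_{k-1}$ and a fixed $\eta>0$, they check whether
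\begin{equation}\label{kvtest}
t_{k-1}\|A(w_k)-A(w_{k-1})\|\le\eta\|w_k-w_{k-1}\| ,
\end{equation}
enlarge the step if this holds, and reduce it otherwise. One of their two examples of a Bregman distance is the Mahalanobis distance $\frac12\ip{Q(z-w)}{z-w}$.

These methods learn a scalar, and leave the distance to the user. Yet a good matrix $Q$ is harder to come by than a Lipschitz constant. This raises the question studied here: can a method that only evaluates $A$ be as fast as one that is given the best $Q$?

Results for related problems suggest that it can. Liu et al.\ \cite{Liu} minimize quadratics without knowing the spectrum, at a cost that is the \emph{sum} of the number of large eigenvalues and the usual cost for the remaining ones. Karmarkar, O'Carroll and Sidford \cite{KOS} learn the matrix of a bilinear game from failed Lipschitz tests, and obtain deterministic rates in terms of Schatten norms. Jiang and Mokhtari \cite{JM} learn a smoothly varying Jacobian, with a gain that depends on the dimension. Gladin \cite{Gla} gives a cutting-plane method for minimization that discovers the relevant directions as it runs. When the smoothness norm is known but does not match the feasible set, faster rates were found in \cite{MBGM,Log}, and \cite{Log} also treats monotone operators.

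We show that for nonlinear monotone operators and deterministic methods the answer is no, and we determine the loss. Let $A$ be monotone on $\HH$ and $1$-Lipschitz in the norm of a matrix $Q$ whose eigenvalues are at most $\lambda_1\ge\lambda_2\ge\cdots$. Put
\begin{equation}\label{mu}
\kappa_i:=\frac{R^2\lambda_i}{\varepsilon},\qquad
\mu_N:=\max_{1\le d\le N}\min\Big\{d\kappa_N,\ \sqrt{d\kappa_d\kappa_N/N}\Big\},
\end{equation}
\begin{equation}\label{N01}
N_0:=\min\{N\ge1:\kappa_N\le N\},\qquad N_1:=\min\{N\ge1:\mu_N\le N\}.
\end{equation}
Our main result, Theorem \ref{main}, states that the deterministic complexity is $N_0$ if $Q$ is given and $N_1$ if it is not. This holds in the worst case over the dimension, up to powers of $\log(e+\kappa_1)$. One always has $N_0\le N_1\le N_0^2$, and both extremes occur up to constant factors.

The lower bound holds even if the eigenvalues are revealed and only the eigenvectors are hidden. It rests on a nonlinear operator with $d$ stiff directions that reproduces, at any $N$ prescribed points, a hard linear operator whose norm is about $d$ times the remaining eigenvalues. The upper bound is attained by one algorithm, built on a matrix form of the test \eqref{kvtest}, that uses no information on $Q$ or its spectrum. To our knowledge both bounds for an unknown geometry are new. The bounds for a known geometry are included as a benchmark and use established ideas.

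Section \ref{sec:pre} fixes the model and collects the tools. Section \ref{sec:alg} presents and analyzes the algorithm. Section \ref{sec:low} proves the lower bounds and the main theorem. Section \ref{sec:ex} evaluates the result for two families of spectra.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M:=\ip{Mx}{x}^{1/2}$ for $M\succeq0$. The letters $c,C$ denote positive absolute constants that may change from line to line. The operator $A$ is \emph{$Q$-Lipschitz}, where $Q\succeq0$, if
\[
\ip{A(x)-A(y)}{z}\le\|x-y\|_Q\|z\|_Q\quad\forall x,y,z\in\HH .
\]
For $Q\succ0$ this says that $\|A(x)-A(y)\|_{Q^{-1}}\le\|x-y\|_Q$. For instance, the gradient of the logistic loss with data matrix $E$ is $\frac14E^\top E$-Lipschitz.

A \emph{profile} is a nonincreasing sequence $\lambda=(\lambda_i)_{i\ge1}$ of positive numbers. We say that $A$ has profile $\lambda$ if it is $Q$-Lipschitz for some $Q$ whose $i$-th largest eigenvalue is at most $\lambda_i$ for every $i$. By raising eigenvalues we may take $Q\succ0$. We assume the following.
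\begin{enumerate}[{A}.1]
\item $g$ is proper, convex and lower semicontinuous, and $\dom g$ contains a point of norm at most $R$.
\item $A$ is monotone on $\HH$.
\item $A$ has profile $\lambda$.
\end{enumerate}
Accuracy is measured by the restricted gap
\[
\Gap(w):=\sup\{\ip{A(u)}{w-u}+g(w)-g(u):u\in\dom g,\ \|u\|\le R\}.
\]

A \emph{deterministic method with $N$ evaluations} is given $n,g,R,\varepsilon$ and $\lambda$. It evaluates $A$ at $N$ points, each an arbitrary function of the earlier answers, and then outputs a point $w$. Let $\mathcal N_{\rm un}$ be the least $N\ge1$ for which some such method achieves $\Gap(w)\le\varepsilon$ on all problems satisfying A.1--A.3, in all dimensions. Define $\mathcal N_{\rm kn}$ in the same way for methods that are also given $Q$.

\begin{remark}\label{scale}
Replacing $A$ by $(R/\varepsilon)A(R\,\cdot)$ and $g$ by $g(R\,\cdot)/\varepsilon$ reduces the problem to $R=\varepsilon=1$ with profile $(\kappa_i)$. We use this normalization from now on, and put $\LL:=\log(e+\kappa_1)$.
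\end{remark}

\begin{lemma}\label{lem:mu}
The sequence $(\mu_N)$ is nonincreasing, and $\kappa_N\le\mu_N\le\min\{N\kappa_N,\kappa_1\}$. Hence $N_0\le N_1\le\min\{N_0^2,\lceil\kappa_1\rceil\}$.
\end{lemma}
\begin{proof}
The term $d=N$ in \eqref{mu} equals $\kappa_N$, and every term is at most $N\kappa_N$ and at most $\kappa_1$. Let $N'\ge N$. A term of $\mu_{N'}$ with $d\le N$ is at most the same term of $\mu_N$, and a term with $d>N$ is at most $\kappa_N$. Thus $\mu_{N'}\le\mu_N$. In particular $\mu_{N_0^2}\le N_0\kappa_{N_0}\le N_0^2$.
\end{proof}

We use three published facts.

\begin{proposition}\label{facts}
\begin{enumerate}[(i)]
\item \emph{\cite[Lemma 5.12]{LV}} Under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.
\item \emph{\cite[Theorem 9.1.1]{Ver}} Let the $r\times m$ matrix $\Gamma$ and the vector $\zeta\in\mathbb R^m$ have independent standard normal entries. For every bounded $E\subset\mathbb R^m$,
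\[
\mathbb E\sup_{v\in E}\big|\,\|\Gamma v\|-\sqrt r\,\|v\|\,\big|\le C\,\mathbb E\sup_{v\in E}|\ip\zeta v| .
\]
\item \emph{\cite[Example 5.11, Theorem 5.26]{Beck}} For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for the $\ell_q$ norm. The conjugate of a convex function that is $\beta$-smooth for a norm is $(1/\beta)$-strongly convex for the dual norm.
\end{enumerate}
\end{proposition}

The next lemma says that $A$ is nearly affine wherever its monotonicity inequalities are nearly tight. It is a form of the transportation formula for enlargements of monotone operators; see \cite{MS}.

\begin{lemma}\label{lem:aff}
Let $A$ be monotone and $Q$-Lipschitz on $\HH$, with $Q\succ0$. For every convex combination $\bar z=\sum_i\theta_iz_i$,
\[
\Big\|\sum_i\theta_iA(z_i)-A(\bar z)\Big\|_{Q^{-1}}^2\le2\sum_{i,j}\theta_i\theta_j\ip{A(z_i)-A(z_j)}{z_i-z_j}.
\]
\end{lemma}
\begin{proof}
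Let $b$ be the vector on the left, and let $\delta:=\sum_i\theta_i\ip{A(z_i)}{z_i-\bar z}$. The right side equals $4\delta$. For every $p$,
\[
0\le\sum_i\theta_i\ip{A(z_i)-A(\bar z+p)}{z_i-\bar z-p}\le\delta-\ip bp+\|p\|_Q^2 .
\]
Take $p=Q^{-1}b/2$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $X,W\succeq0$.
\begin{enumerate}[(i)]
\item $\det(I+X+W)\le\det(I+X)\det(I+W)$.
\item If $W$ has rank at most $T$, the eigenvalues of $Q\succeq0$ are bounded by $(\kappa_i)$, and $\beta>0$, then
\[
\log\det(I+Q^{1/2}WQ^{1/2})\le\sum_{i\le T}\log(1+\beta\kappa_i)+\frac{\tr W}\beta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $\det(I+X+W)/\det(I+X)=\det(I+W^{1/2}(I+X)^{-1}W^{1/2})$. In (ii) the determinant equals $\det(I+W^{1/2}QW^{1/2})$. We may therefore replace $Q$ by its compression to $\rng W$, which has rank at most $T$ and no larger eigenvalues. With $E:=I+\beta Q$, the determinant is at most
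\[
\det(E+Q^{1/2}WQ^{1/2})\le\det E\cdot\exp\tr(Q^{1/2}E^{-1}Q^{1/2}W),
\]
and $Q^{1/2}E^{-1}Q^{1/2}\preceq I/\beta$.
\end{proof}

\section{An Algorithm for an Unknown Geometry}\label{sec:alg}
Algorithm \ref{alg} is a center-of-gravity method (see \cite{NY}) with a Gaussian weight and soft cuts. As in \cite{Log}, an extragradient point supplies a deep cut, and as in \cite{KOS}, a failed Lipschitz test is used for learning. Here a failure dilates the metric in two directions, in the spirit of Shor's methods \cite{Shor}. The output comes from an accuracy certificate \cite{NOR}.

In this section we add the indicator of the unit ball to $g$. Then $\dom g$ lies in the unit ball, and the gap of its points is unchanged.

\begin{algorithm}[ht]
\caption{One run with budget $T$}\label{alg}
\textbf{Initialization}: Put $M_0=M_1=\frac T{24}I$, and let $\pi_1$ be the Gaussian density with mean $0$ and covariance $M_0^{-1}$. For $t=1,\dots,T$, perform Steps 1--3.

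\smallskip
\textbf{Step 1}: Let $v_t$ be the centroid of $\pi_t$, and let $B_t=\{x:\|x-v_t\|_{M_t}\le15\}$. If $\inte B_t\cap\dom g=\emptyset$, choose $a_t$ with $\|a_t\|_{M_t^{-1}}=1$ and $\ip{a_t}{v_t-w}\ge15$ for all $w\in\dom g$, and go to Step 3. Otherwise choose $x^0\in\inte B_t\cap\dom g$.

\smallskip
\textbf{Step 2}: For $j=1,2,\dots$, let $x^j$ minimize $\ip{A(x^{j-1})}{\cdot}+g$ on $B_t$. Choose $\xi^j\in\partial g(x^j)$ such that $x^j$ minimizes $\ip{e^j}{\cdot}$ on $B_t$, where $e^j=A(x^{j-1})+\xi^j$. Put
\[
f^j=A(x^j)+\xi^j,\quad Y^j=\|A(x^j)-A(x^{j-1})\|_{M_t^{-1}},\quad \nu^j=\|e^j\|_{M_t^{-1}}+\tfrac1{30}.
\]
Leave the loop as soon as one of the following cases occurs.
\begin{itemize}
\item \emph{Accept}, if $Y^j\le\nu^j/2$. Record $(z_t,f_t)=(z_t',f_t')=(x^j,f^j)$, and put $a_t=2f^j/(3\nu^j)$.
\item \emph{Reject}, if $Y^j>\nu^j/2$, $j\ge2$ and $Y^j\ge Y^{j-1}/2$. Record $(z_t,f_t)=(x^{j-1},f^{j-1})$ and $(z_t',f_t')=(x^j,f^j)$. Put $Y_t=Y^j$ and
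\[
a_t=\frac{f_t+f_t'}{9Y_t},\qquad y_t=\frac{A(z_t')-A(z_t)}{Y_t},\qquad s_t=\frac{z_t'-z_t}{Y_t}.
\]
\end{itemize}

\textbf{Step 3}: Put $\pi_{t+1}(w)=\pi_t(w)\exp\big(-(1+\ip{a_t}{w-v_t})_+\big)$. After a rejection put
\[
M_{t+1}=M_t+\frac1{24}\Big(y_ty_t^\top+\frac{M_ts_ts_t^\top M_t}{\|s_t\|_{M_t}^2}\Big),
\]
and otherwise put $M_{t+1}=M_t$.

\smallskip
\textbf{Output}: Look for convex weights $\theta$ on the recorded pairs $(z,f)$ such that $\sum\theta\ip f{z-u}\le1$ for all $u\in\dom g$. If they exist, return $\sum\theta z$. Otherwise the run \emph{fails}.
\end{algorithm}

The vector $a_t$ in Step 1 exists by separation, and $\xi^j$ exists by the subdifferential sum rule. All choices are made by fixed rules. Every recorded pair satisfies $f\in A(z)+\partial g(z)$, so
\[
\ip{A(u)}{z-u}+g(z)-g(u)\le\ip f{z-u}.
\]
By convexity of $g$, a returned point has gap at most $1$. If the run fails, the minimax theorem gives a point $u$ in the closure of $\dom g$ with
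\begin{equation}\label{u}
\ip f{z-u}>1\quad\text{for every recorded pair }(z,f).
\end{equation}
As these inequalities are strict, we may take $u\in\dom g$. For each iteration that accepts or rejects, define the affine function
\[
\ell_t(w):=\ip{f_t}{z_t-w}+\ip{f_t'}{z_t'-w}.
\]

\begin{lemma}\label{lem:step}
Under A.1--A.3, each iteration uses at most $C\LL$ evaluations, and $\|a_t\|_{M_t^{-1}}\le1$. Moreover:
\begin{enumerate}[(i)]
\item if iteration $t$ accepts and $\ell_t(w)\ge1$, then $\ip{a_t}{v_t-w}\ge5$;
\item if it rejects, then $Y_t>1/60$, and $\ip{a_t}{v_t-w}\ge\ell_t(w)/(9Y_t)-15$ for all $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $A$ is $\kappa_1$-Lipschitz and $M_t\succeq I/24$, we have $Y^1\le720\kappa_1$. If the loop continues past $j$, then $1/60<Y^j\le2^{1-j}Y^1$. This bounds its length by $C\LL$.

Suppose that the iteration accepts. Then $\|f^j\|_{M_t^{-1}}\le\frac32\nu^j$, which bounds $a_t$. The choice of $\xi^j$ gives $\ip{e^j}{v_t-x^j}=15\|e^j\|_{M_t^{-1}}$. Hence, if $\ell_t(w)\ge1$,
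\[
\ip{f^j}{v_t-w}\ge\tfrac12+15\|e^j\|_{M_t^{-1}}-15Y^j=15(\nu^j-Y^j)\ge\tfrac{15}2\nu^j .
\]

Suppose that it rejects. For $i\in\{j-1,j\}$ we have $Y^i>\nu^i/2\ge1/60$, and so $\|f^i\|_{M_t^{-1}}\le3Y^i$. Thus $\|f_t\|_{M_t^{-1}}+\|f_t'\|_{M_t^{-1}}\le9Y_t$. This bounds $a_t$, and it gives (ii) because $z_t,z_t'\in B_t$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\|w\|\le1$. Suppose that $\ip{a_t}{v_t-w}\ge-15$ for all $t$, and that $\ip{a_t}{v_t-w}\ge5$ for all $t$ outside a set $\BB$. Then
\[
\frac T6\le\frac12\log\frac{\det M_{T+1}}{\det M_0}+17|\BB| .
\]
\end{lemma}
\begin{proof}
Each $\pi_t$ is log-concave. Step 3 never increases it, and multiplies it by at most $1/e$ on the set $\ip{a_t}{\cdot-v_t}\ge0$. By Proposition \ref{facts}(i), its integral is multiplied by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

Let $\zeta$ be Gaussian with mean $w$, covariance $M_{T+1}^{-1}$ and density $\gamma$. By Jensen's inequality,
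\[
\frac T4\le-\log\int\pi_{T+1}\le\mathrm{KL}(\gamma\|\pi_1)+\sum_{t=1}^T\mathbb E\big(1+\ip{a_t}{\zeta-v_t}\big)_+ .
\]
Since $M_{T+1}\succeq M_0$, the divergence is at most $\frac T{48}+\frac12\log(\det M_{T+1}/\det M_0)$. Since $M_{T+1}\succeq M_t$, the centered variable $\ip{a_t}{\zeta-w}$ has variance at most $1$. So each expectation is at most $17$. For $t\notin\BB$ it is at most $1/16$, because $(x-4)_+\le x^2/16$. Finally, $\frac14-\frac1{48}-\frac1{16}=\frac16$.
\end{proof}

Two lemmas carry the analysis. The first shows that a failed run contains many rejections between which the monotonicity inequalities are nearly tight. For iterations $t,r$ that record pairs, put
\[
\varphi_{tr}:=\sum_{x\in(z_t,z_t')}\ \sum_{x'\in(z_r,z_r')}\ip{A(x)-A(x')}{x-x'},
\]
a sum of four nonnegative terms.

\begin{lemma}\label{lem:flat}
Under A.1--A.3, if the run fails, there is a set $\BB$ of rejecting iterations with
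\[
|\BB|\ge\frac T{136},\qquad\sum_{t,r\in\BB}\frac{\varphi_{tr}}{Y_tY_r}\le CT^2,\qquad\frac{\varphi_{tt}}{Y_t^2}\le C\quad(t\in\BB).
\]
\end{lemma}
\begin{proof}
Unrestricted sums in this proof run over the iterations that record pairs. Take $u$ from \eqref{u}, so that $\ell_t(u)>2$. Let $m_t:=(z_t+z_t')/2$, and let $Z\subset\dom g$ be the convex hull of $u$ and the points $m_t$. Let $\hat w$ maximize $\sum_t\log\ell_t$ over the points of $Z$ where all $\ell_t$ are positive, and put $\sigma_t:=\ell_t(\hat w)>0$. The optimality condition gives
\[
\sum_t\ell_t(z)/\sigma_t\le T\quad\forall z\in Z .
\]
With $z=u$ we get $\sum_t1/\sigma_t\le T/2$. Taking $z=m_r$, dividing by $\sigma_r$ and summing, we get $\sum_{t,r}\ell_t(m_r)/(\sigma_t\sigma_r)\le T^2/2$. Monotonicity of $\partial g$ gives $\varphi_{tr}\le2\ell_t(m_r)+2\ell_r(m_t)$. Therefore
\begin{equation}\label{flat}
\sum_{t,r}\frac{\varphi_{tr}}{\sigma_t\sigma_r}\le2T^2 .
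\end{equation}

Let $\BB$ consist of the rejecting iterations with $\sigma_t<360Y_t$. The second claim follows from \eqref{flat}, since $\varphi_{tr}\ge0$. The third follows from $\varphi_{tt}\le60Y_t$ and $Y_t>1/60$.

For the first claim, put $w:=(u+\hat w)/2\in\dom g$. Then $\ell_t(w)\ge1+\sigma_t/2$. By Step 1 and Lemma \ref{lem:step}, the hypotheses of Lemma \ref{lem:mass} hold for $w$ and $\BB$. Each rejection raises $\log\det M_t$ by at most $1/12$. Thus $T/6\le T/24+17|\BB|$.
\end{proof}

The second lemma shows that such a set of rejections forces $Q$ to have many large eigenvalues.

\begin{lemma}\label{lem:key}
Under A.1--A.3, if the run fails, then for every integer $d\ge1$,
\[
T\le C\Big(d\LL+\sum_{i\le T}\log(1+\beta\kappa_i)\Big),
\]
where $\beta:=\dfrac{d\LL\log(eT)}T+\dfrac\tau{T^3}$ and $\tau:=\displaystyle\sum_{i=d+1}^{d+T}\kappa_i$.
\end{lemma}
\begin{proof}
Take $\BB$ from Lemma \ref{lem:flat}. Let $G$ and $S$ be the matrices with columns $y_t$ and $s_t$, $t\in\BB$.

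\emph{Consequences of the dilations.} For $t\in\BB$, the matrix $M_0+\frac1{24}\sum_{r\in\BB,\,r<t}y_ry_r^\top$ is dominated by $M_t$, and $\|y_t\|_{M_t^{-1}}=1$. Adding $\frac1{24}y_ty_t^\top$ therefore multiplies its determinant by at least $25/24$. Hence
\begin{equation}\label{detlow}
\log\det(I+GG^\top/T)\ge c_0T,\qquad c_0:=\tfrac1{136}\log\tfrac{25}{24}.
\end{equation}
By the Sherman--Morrison formula, $M_{t+1}^{-1}\preceq M_t^{-1}-\frac1{25}s_ts_t^\top/\|s_t\|_{M_t}^2$. Also $\|s_t\|_{M_t}\le30/Y_t\le1800$. Summing over $t$, and using $\|y_t\|\le\kappa_1\|s_t\|$, we obtain
\begin{equation}\label{bessel}
SS^\top\preceq\frac CT\,I,\qquad\|G\|_F^2\le\kappa_1^2\|S\|_F^2\le C\kappa_1^2 .
\end{equation}
Let $Q'$ be $Q$ with its $d$ largest eigenvalues replaced by zero, so that $Q'=0$ if $d\ge n$. As $S$ has rank at most $T$, \eqref{bessel} gives $\tr(S^\top Q'S)\le C\tau/T$.

\emph{Combinations of secants.} For nonempty $\mathcal I\subset\BB$, put $V_{\mathcal I}:=\sum_{t,r\in\mathcal I}\varphi_{tr}/(Y_tY_r)$, and regard $\mathbb R^{\mathcal I}$ as a coordinate subspace of $\mathbb R^\BB$. We claim that
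\begin{equation}\label{quasi}
\|Gh\|_{Q^{-1}}\le\|Sh\|_Q+\sqrt{8V_{\mathcal I}}\,\|h\|_\infty\quad\forall h\in\mathbb R^{\mathcal I}.
\end{equation}
Let $\|h\|_\infty=1$ and $\rho:=\sum_{t\in\mathcal I}1/Y_t$. Form two convex combinations $\bar z^\pm$, with weight $(1\pm h_t)/(2\rho Y_t)$ on $z_t'$ and weight $(1\mp h_t)/(2\rho Y_t)$ on $z_t$. Let $\bar A^\pm$ be the same combinations of the values of $A$. Then
\[
\bar z^+-\bar z^-=Sh/\rho,\qquad\bar A^+-\bar A^-=Gh/\rho .
\]
Each weight is at most $1/(\rho Y_t)$, so Lemma \ref{lem:aff} gives $\|\bar A^\pm-A(\bar z^\pm)\|_{Q^{-1}}\le\sqrt{2V_{\mathcal I}}/\rho$. The Lipschitz condition between $\bar z^+$ and $\bar z^-$ now yields \eqref{quasi}.

Let $E_{\mathcal I}:=\{h\in\mathbb R^{\mathcal I}:(Q-Q')Sh=0\}$, a subspace of codimension at most $d$ in $\mathbb R^{\mathcal I}$. On it, the quadratic form
\[
H_{\mathcal I}(h):=\|Gh\|_{Q^{-1}}^2-2\|Sh\|_{Q'}^2
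\]
is at most $16V_{\mathcal I}\|h\|_\infty^2$. Intersect the span of its $j$ leading eigenvectors with the cube $[-1,1]^{\mathcal I}$. A vertex $h$ of this polytope has at least $j$ coordinates equal to $\pm1$, so $\|h\|^2\ge j$. It follows that the $j$-th eigenvalue is at most $16V_{\mathcal I}/j$. Thus the trace of $H_{\mathcal I}$ on $E_{\mathcal I}$ is at most $16V_{\mathcal I}\log(eT)$.

\emph{Splitting into groups.} Let $1\le m\le T$ be an integer. Assign the elements of $\BB$ to $m$ groups independently and uniformly. By Lemma \ref{lem:flat}, the expectation of $\sum_{\mathcal I}V_{\mathcal I}$ over the groups is at most $CT+CT^2/m\le CT^2/m$. Fix a partition that meets this bound. Let $P$ be the orthogonal projection of $\mathbb R^\BB$ onto $\bigoplus_{\mathcal I}E_{\mathcal I}$. Then $I-P$ has rank at most $dm$. Adding the trace bounds shows that $W:=Q^{-1/2}GPG^\top Q^{-1/2}/T$ satisfies
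\[
\tr W\le C\Big(\frac\tau{T^2}+\frac{T\log(eT)}m\Big).
\]
Write $GG^\top=GPG^\top+G(I-P)G^\top$. By \eqref{detlow}, \eqref{bessel} and Lemma \ref{lem:det}, there is an absolute constant $C_1\ge1$ such that, for all $C_2\ge1$,
\[
c_0T\le C_1dm\LL+\sum_{i\le T}\log(1+C_2\beta\kappa_i)+\frac{\tr W}{C_2\beta}.
\]

Choose $m:=\lfloor c_0T/(3C_1d\LL)\rfloor$. If this is zero, then $T\le Cd\LL$ and we are done. Otherwise $T/m\le Cd\LL$, so $\tr W\le CT\beta$. For a large absolute constant $C_2$, the first and last terms on the right are then each at most $c_0T/3$. The lemma follows from $\log(1+C_2x)\le C_2\log(1+x)$.
\end{proof}

\begin{theorem}\label{thm:up}
Assume A.1--A.3. Run Algorithm \ref{alg} with $T=1,2,4,\dots$ until a run returns a point. This deterministic method uses neither $Q$ nor the profile, and it reaches the required gap within $CN_1\LL^3$ evaluations of $A$.
\end{theorem}
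\begin{proof}
Put $N:=N_1$, so that $\kappa_N\le\mu_N\le N$. Put $d:=\lfloor\mu_N/\kappa_N\rfloor$. Then $1\le d\le N$ and $d\kappa_N\le N$.

For $d<i\le N$ we have $i\kappa_N>\mu_N$. By \eqref{mu} this forces $\sqrt{i\kappa_i\kappa_N/N}\le\mu_N\le N$, that is, $\kappa_i\kappa_N\le N^3/i$. For $i>N$ we have $\kappa_i\kappa_N\le N^2$. Hence, in the notation of Lemma \ref{lem:key},
\[
\tau\kappa_N\le N^3\log(eN)+TN^2 .
\]

Suppose that a run with $T=xN\LL^2$, $x\ge1$, fails. Lemma \ref{lem:mu} gives $\log N\le\LL$, so $\log(eT)\le(4+\log x)\LL$. Consequently
\[
\beta\kappa_N\le\frac{3N\LL\log(eT)}T\le\frac{3(4+\log x)}x,\qquad\beta\le4+\kappa_1 .
\]
It follows that
\[
\sum_{i\le T}\log(1+\beta\kappa_i)\le N\log(1+\beta\kappa_1)+T\beta\kappa_N\le2N\LL+T\beta\kappa_N .
\]
Dividing the conclusion of Lemma \ref{lem:key} by $T$ gives $1\le C(5+\log x)/x$, so $x\le C$. The budgets therefore add up to at most $CN_1\LL^2$, and each iteration costs at most $C\LL$ evaluations.
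\end{proof}

\subsection{The Case of a Known Geometry}
\begin{theorem}\label{thm:kn}
Under A.1--A.3, a deterministic method that is given $Q$ reaches the required gap within $CN_0\LL$ evaluations.
\end{theorem}
\begin{proof}
Keep $M_0$ and $\pi_1$. Let $M_1$ be the matrix $1800\,Q$ with all eigenvalues below $T/24$ raised to $T/24$. Then $Y^1\le\|x^1-x^0\|_{M_1}/1800\le1/60$ whenever Step 2 is entered. So there is no rejection, and an iteration costs at most two evaluations. Lemma \ref{lem:step}(i) and Lemma \ref{lem:mass} hold with the same proofs.

Let $T\ge43200N_0$. Since $\kappa_{N_0}\le N_0$, fewer than $N_0$ eigenvalues of $M_1$ exceed $T/24$, each by a factor of at most $\kappa_1$. If the run fails, Lemma \ref{lem:mass} with $w=u$ and $\BB=\emptyset$ gives $T\le3N_0\LL$. A budget of $CN_0\LL$ thus suffices.
\end{proof}

\section{Lower Bounds}\label{sec:low}
In this section $g=0$, $N\ge1$, $k:=N+1$ and $n=2k$. Given orthonormal vectors $e_1,\dots,e_k$, let $V$ be their span and $P_V$ the orthogonal projection onto $V$. Define maps of $V$ by
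\[
Je_j=e_{j+1}\ (j<k),\quad Je_k=-e_1,\qquad D:=\tfrac12(I-J),\qquad K:=J+\dots+J^{k-1}.
\]
The map $J$ is orthogonal and $J^k=-I$. Hence $D$ is monotone, $\|D\|\le1$, $K$ is skew-symmetric, and $D^{-1}=I+K$.

We begin with a standard resisting-oracle argument \cite{NY}. A shift of this kind is also the hard instance for fixed-point iterations in \cite{PR}.

\begin{lemma}\label{lem:chain}
Fix $\theta>0$ and a deterministic method with $N$ evaluations. There are orthonormal $e_1,\dots,e_k$ and points $w^*,u\in V$ of norm at most $1$ with the following property. On the operator $A_0(z):=\theta D(P_Vz-w^*)$, the output $w$ satisfies $\ip{A_0(u)}{w-u}=\theta/(9k)$.
\end{lemma}
\begin{proof}
Let $\delta:=2/(3\sqrt k)$ and $w^*:=\delta\sum_je_j$. Then $A_0(z)=\theta(DP_Vz-\delta e_1)$. Denote the queries by $z_1,\dots,z_N$, and put $z_k:=w$.

After seeing $z_t$, choose $e_t$ orthogonal to $z_1,\dots,z_t,e_1,\dots,e_{t-1}$. This is possible in dimension $2k$. Then $z_t$ is orthogonal to $e_t,\dots,e_k$, so the answer $A_0(z_t)$ depends only on the vectors already chosen.

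Put $u:=w^*+\frac\delta2(e_1+\dots+e_{k-1}-e_k)$. Then $\|u\|\le1$ and $A_0(u)=-\frac12\theta\delta e_k$. Since $\ip{e_k}w=0$ and $\ip{e_k}u=\delta/2$, we get $\ip{A_0(u)}{w-u}=\theta\delta^2/4$.
\end{proof}

The next lemma is the heart of the lower bound. It imitates $D$ at prescribed points by an operator that is much less steep outside a few directions. Two classical ideas enter. The function $\psi$ below is a conjugate form of the convex extension formula of Azagra, Le Gruyer and Mudarra \cite{ALM}. The subspace $\ker P$ is a random section of Kashin type \cite{Kas}.

\begin{lemma}\label{lem:imit}
There is an absolute constant $c_*\in(0,1/4]$ with the following property. Let $r$ be an integer, let $1\le\omega\le r\le c_*k$, and put $\gamma:=\omega k/r$ and $q:=2\log(k+1)$. For any $p_1,\dots,p_{k+1}\in V$, there are a monotone map $\hat A:V\to V$ and an orthogonal projection $\Pi$ of rank at most $3r$ such that
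\begin{enumerate}[(i)]
\item $\hat A(p_i)=Dp_i$ for every $i$;
\item $\hat A$ is $Cq^2(\omega^{-1}I+\gamma\Pi)$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Removing the large singular values of $K$.} For $j\le k/2$, the map $J$ has an invariant plane with eigenvalues $\exp(\pm\mathrm i\pi(2j-1)/k)$. On that plane, both singular values of $K$ equal $\cot\frac{\pi(2j-1)}{2k}\le k/j$. If $k$ is odd, $K$ vanishes on the remaining line.

Let $V_0$ be the sum of the planes with $j\le r$, and let $V_1$ be its orthogonal complement in $V$. Both are invariant under $D$, $D^\top$ and $K$. We have $\dim V_1\ge k/2$, and $K_1:=K|_{V_1}$ satisfies
\begin{equation}\label{K1}
\|K_1\|\le k/r,\qquad\|K_1\|_F^2\le2k^2/r .
\end{equation}
We take $\hat A$ to be the direct sum of $D$ on $V_0$ and a map $\tilde A$ on $V_1$. Until the last paragraph we work in $V_1$, and replace each $p_i$ by its projection onto $V_1$. Put $b_i:=Dp_i$, so that $p_i=b_i+Kb_i$.

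\emph{An auxiliary norm.} Let $\mathcal U$ consist of an orthonormal basis of $V_1$ and the unit vectors $(b_i-b_j)/\|b_i-b_j\|$ with $i<j$ and $b_i\ne b_j$. Then $|\mathcal U|\le(k+1)^2=e^q$, and $q\ge2$. Define
\[
\tn y:=\Big(\sum_{a\in\mathcal U}|\ip ay|^q\Big)^{1/q},
\]
with dual norm $\tn\cdot_*$. Every $a\in\mathcal U$ has $\tn a_*\le1$, so
\begin{equation}\label{atoms}
\tn{b_i-b_j}_*\le\|b_i-b_j\| .
\end{equation}

\emph{A random projection.} We claim that some orthogonal projection $P$ of $V_1$, of rank $r$, satisfies
\begin{equation}\label{kashin}
\|v\|\le C\sqrt{k/r}\,\|Pv\|+C\sqrt{q/r}\,\tn v_*\quad\forall v\in V_1,\qquad\|PK_1\|\le C\sqrt{k/r}.
\end{equation}
Let $\Gamma:V_1\to\mathbb R^r$ be a standard Gaussian matrix. Apply Proposition \ref{facts}(ii) to $\Gamma$ with three sets: the unit ball of $\tn\cdot_*$, the Euclidean unit ball, and the image of the latter under $K_1$. Apply it also to $\Gamma^\top$ with the unit sphere of $\mathbb R^r$. The expected suprema on the right are at most
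\[
\mathbb E\tn\zeta\le\big(|\mathcal U|\,\mathbb E|\zeta_1|^q\big)^{1/q}\le e\sqrt q,\qquad\sqrt k,\qquad\|K_1\|_F,\qquad\sqrt r,
\]
respectively. By Markov's inequality, some $\Gamma$ has all four deviations within five times their expectations. Using \eqref{K1}, this $\Gamma$ satisfies
\[
\sqrt r\,\|v\|\le\|\Gamma v\|+C\sqrt q\,\tn v_*,\qquad\|\Gamma\|\le C\sqrt k,\qquad\|\Gamma K_1\|\le Ck/\sqrt r .
\]
Its $r$ singular values are at least $\sqrt{k/2}-C\sqrt r$, which is at least $\sqrt k/2$ if $c_*$ is small. Let $P$ project onto $\rng\Gamma^\top$. Then $\frac12\sqrt k\,\|Pv\|\le\|\Gamma v\|\le C\sqrt k\,\|Pv\|$, and \eqref{kashin} follows.

\emph{A map that fixes every $b_i$.} Put
\[
\psi(b):=\max_i\Big\{\tfrac12\|b_i\|^2+\ip{b_i}{b-b_i}+\tfrac12\tn{b-b_i}_*^2\Big\}.
\]
The norm $\tn\cdot$ is the restriction of an $\ell_q$ norm to a subspace. By Proposition \ref{facts}(iii), each function in the maximum is $(1/q)$-strongly convex for $\tn\cdot_*$, and hence so is $\psi$. At $b=b_j$, the $i$-th function equals
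\[
\tfrac12\|b_j\|^2-\tfrac12\|b_j-b_i\|^2+\tfrac12\tn{b_j-b_i}_*^2 .
\]
By \eqref{atoms}, the maximum is attained at $i=j$. Thus $b_j\in\partial\psi(b_j)$, that is, $\nabla\psi^*(b_j)=b_j$. Define
\[
F(y):=\gamma^{-1}y+(1-\gamma^{-1})\nabla\psi^*(y).
\]
Then $F(b_j)=b_j$. The map $F$ is Lipschitz and strongly monotone, so it has an inverse with the same two properties.

\emph{The operator.} For $p\in V_1$, let $(b,\nu)$ solve
\begin{equation}\label{system}
F^{-1}(b)+Kb+\nu=p,\qquad Pb=PDp,\qquad\nu\in\rng P .
\end{equation}
This is a variational inequality on the affine space $Dp+\ker P$ with a Lipschitz, strongly monotone operator, so it has exactly one solution. Set
\[
\tilde A(p):=b-D^\top\nu .
\]
For $p=p_i$ the solution is $(b_i,0)$. This proves (i).

Consider two points $p$, and write $\Delta$ for the differences of the associated quantities, with $y:=F^{-1}(b)$. By \eqref{system}, $\ip{\Delta\nu}{D\Delta p}=\ip{\Delta\nu}{\Delta b}$. As $K$ is skew-symmetric,
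\[
\mathcal E:=\ip{\Delta\tilde A}{\Delta p}=\ip{\Delta b}{\Delta p-\Delta\nu}=\ip{\Delta b}{\Delta y}.
\]
Write $\Delta b=\gamma^{-1}\Delta y+v$, where $v:=(1-\gamma^{-1})\Delta\nabla\psi^*(y)$. Strong convexity of $\psi$ gives
\begin{equation}\label{energy}
\mathcal E\ge\gamma^{-1}\|\Delta y\|^2+q^{-1}\tn v_*^2 .
\end{equation}
In particular, $\tilde A$ is monotone.

\emph{The Lipschitz estimate.} Put $[p]:=\omega^{-1/2}\|p\|+\gamma^{1/2}\|PDp\|$. Recall that $k/r=\gamma/\omega$ and $1\le\omega\le\min\{r,\gamma\}$. Apply \eqref{kashin} to $v$, noting that $Pv=PD\Delta p-\gamma^{-1}P\Delta y$. With \eqref{energy}, this gives
\begin{align*}
\|\Delta b\|&\le C\sqrt{\gamma/\omega}\,\big(\|PD\Delta p\|+\gamma^{-1}\|\Delta y\|\big)+C\sqrt{q/r}\,\tn v_*\\
&\le C\omega^{-1/2}\big([\Delta p]+q\sqrt{\mathcal E}\big).
\end{align*}
Next, $\Delta\nu=P(\Delta p-\Delta y-K\Delta b)$. By \eqref{kashin} and \eqref{energy},
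\[
\|\Delta\nu\|\le\|\Delta p\|+\sqrt{\gamma\mathcal E}+C\sqrt{\gamma/\omega}\,\|\Delta b\|\le C\gamma^{1/2}\big([\Delta p]+q\sqrt{\mathcal E}\big).
\]
Hence, for every $z\in V_1$,
\[
\ip{\Delta\tilde A}z=\ip{\Delta b}z-\ip{\Delta\nu}{PDz}\le C\big([\Delta p]+q\sqrt{\mathcal E}\big)[z].
\]
The choice $z=\Delta p$ gives a quadratic inequality for $\sqrt{\mathcal E}$, from which $\sqrt{\mathcal E}\le Cq[\Delta p]$. Substituting back, we get $\ip{\Delta\tilde A}z\le Cq^2[\Delta p][z]$.

Finally, let $\Pi$ project onto $V_0\oplus D^\top(\rng P)$, which has dimension at most $3r$. For $z\in V_1$ we have $\|PDz\|=\|PD\Pi z\|\le\|\Pi z\|$. On $V_0$ the operator $\hat A$ is linear and monotone, with norm at most $1\le\gamma$. Adding the estimates on $V_0$ and $V_1$ proves (ii).
\end{proof}

\begin{theorem}\label{thm:low}
Let $g=0$ and $n=2N+2$. For every deterministic method with $N$ evaluations that is not given $Q$, there is an operator satisfying A.2 and A.3, with a zero in the unit ball, on which the output satisfies
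\[
\Gap(w)\ge\frac{c\,\mu_{N+1}}{N\log^2(N+2)} .
\]
If the method is given $Q$, the same holds with the bound $\kappa_{2N+2}/(9N+9)$.
\end{theorem}
\begin{proof}
For the second statement, take $Q=\kappa_{2k}I$ and apply Lemma \ref{lem:chain} with $\theta=\kappa_{2k}$.

For the first, let $d$ attain the maximum that defines $\mu_k$, and put
\[
r:=\lfloor c_*d\rfloor,\qquad\omega:=\min\Big\{r,\ \sqrt{r\kappa_d/(k\kappa_k)}\Big\}.
\]
If $r=0$, then $\mu_k\le\kappa_k/c_*$. If $r\ge1$, then $r\ge c_*d/2$, and so $\mu_k\le2\omega\kappa_k/c_*$.

\emph{Case 1: $\omega<1$.} Then $\mu_k\le C\kappa_k$. Apply Lemma \ref{lem:chain} with $\theta=\kappa_k$. The operator $A_0$ is $\kappa_kP_V$-Lipschitz, so it has the required profile.

\emph{Case 2: $\omega\ge1$.} Take $q$ and $\gamma$ as in Lemma \ref{lem:imit}. Apply Lemma \ref{lem:chain} with $\theta:=c_1\omega\kappa_k/q^2$, where $c_1$ is a small absolute constant. Then apply Lemma \ref{lem:imit} to the $k+1$ points $P_Vz-w^*$, where $z$ runs over the $N$ queries, $u$ and $w^*$. Define
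\[
A(z):=\theta\hat A(P_Vz-w^*).
\]
This operator is monotone, and it agrees with $A_0$ at all these $z$. In particular $A(w^*)=0$. The method receives the same answers from $A$ as from $A_0$, so it returns the same $w$. Thus $\Gap(w)\ge\theta/(9k)$, which is the claimed bound.

It remains to check the profile. The operator $A$ is Lipschitz for the matrix $Cc_1\omega\kappa_k(\omega^{-1}P_V+\gamma\Pi)$. The definition of $\omega$ gives $\omega\gamma\kappa_k\le\kappa_d$. So this matrix has rank $k$, at most $3r\le d$ of its eigenvalues exceed $Cc_1\kappa_k$, and none exceeds $2Cc_1\kappa_d$. For small $c_1$, its eigenvalues are bounded by $(\kappa_i)$.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every profile and all $R,\varepsilon>0$, the deterministic complexities of \eqref{mvip} under A.1--A.3, in the worst case over the dimension, satisfy
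\[
cN_0\le\mathcal N_{\rm kn}\le CN_0\LL,\qquad\frac{cN_1}{\log^2(N_1+2)}\le\mathcal N_{\rm un}\le CN_1\LL^3 .
\]
Here $N_0$ and $N_1$ are defined in \eqref{N01}, and $\LL=\log(e+R^2\lambda_1/\varepsilon)$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{thm:kn} and \ref{thm:up}. If $N=\mathcal N_{\rm kn}$, Theorem \ref{thm:low} gives $\kappa_{2N+2}\le9N+9$, so $N_0\le9N+9$. If $N=\mathcal N_{\rm un}$, it gives $\mu_{N+1}\le CN\log^2(N+2)$. Since $(\mu_N)$ is nonincreasing, $N_1\le CN\log^2(N+2)$. Either $N\ge N_1$ or $\log(N+2)\le\log(N_1+2)$, and the lower bound follows in both cases.
\end{proof}

\section{Examples}\label{sec:ex}
For a constant profile we have $\mu_N=\kappa_1$, so $N_0=N_1$. This agrees with the familiar fact that a scalar Lipschitz constant need not be known. The two families below behave differently. Statements about complexity in this section hold up to powers of $\LL$.

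\subsection{A Few Stiff Directions}
Let $\kappa_i=\Lambda$ for $i\le d$ and $\kappa_i=\kappa$ for $i>d$, where $\kappa\ge1$ and $\Lambda\ge d^2\kappa^2$. Then $\max\{d,\kappa\}\le N_0\le d+\lceil\kappa\rceil$.

We claim that $dkappa$ is replaced here by the exact two-sided estimate
\[
d\kappa\le N_1\le d\kappa+1 .
\]
For $N\le d$ we have $\mu_N\ge\Lambda\ge d\kappa$. For $d<N<d\kappa$, the term of \eqref{mu} with index $d$ is at least $\min\{d\kappa,\sqrt\Lambda\}=d\kappa$. This proves the first inequality. For $N>d$ every term is at most $d\kappa$, which proves the second.

Thus $d$ stiff directions \emph{add} $d$ to the complexity when they are known, and \emph{multiply} it by $d$ when they are not. For $\kappa=d$ the complexity is squared, and by Lemma \ref{lem:mu} no profile loses more.

\subsection{Polynomial Decay}
Let $\lambda_i=Li^{-\alpha}$ with $\alpha>0$, and let $\kappa:=LR^2/\varepsilon\ge1$. Then $N_0=\lceil\kappa^{1/(\alpha+1)}\rceil$, and
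\[
\mu_N=\kappa N^{-\alpha}\max_{1\le d\le N}\min\big\{d,\ (N/d)^{(\alpha-1)/2}\big\}.
\]
For $\alpha\le1$ the maximum equals $1$. For $\alpha>1$ the two terms cross at $d=N^{(\alpha-1)/(\alpha+1)}$, and the maximum is within a factor $2$ of this value. The complexity is therefore $\kappa^{1/p}$, corresponding to the rate $LR^2N^{-p}$, with the following exponents $p$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $0<\alpha\le1$ & $\alpha>1$\\
\hline
$Q$ known & $\alpha+1$ & $\alpha+1$\\
$Q$ unknown & $\alpha+1$ & $\alpha+2/(\alpha+1)$\\
\hline
\end{tabular}
\end{center}
In this family, the loss begins exactly when the eigenvalues become summable.

\section{Conclusion}
We determined the deterministic complexity of monotone MVIPs in a known and in an unknown Mahalanobis geometry, for every spectrum and up to logarithmic factors. A step size rule can replace knowledge of the Lipschitz constant. No deterministic rule can replace knowledge of the geometry without a polynomial loss on some spectra, whatever memory or computation it uses.

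The results have three limits. They count evaluations only: Algorithm \ref{alg} uses exact centroids and is not proposed as a practical solver. The lower bound needs a dimension of order $N$ and a nonlinear operator, and we do not claim it for the subclasses of gradient or affine operators. Finally, the hard operator is built after the queries are known, so the complexity of randomized methods is not settled here.

\end{document}
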